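# ON THE TRISPECTRUM AT A ZERO POINT OF THE SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a kernel spectral estimator contains a term given by the trispectrum. This term is negligible where the spectral density $f$ is positive, but it could dominate at a zero of $f$ unless the trispectrum vanishes there too. We determine when it must vanish, for strictly stationary series with continuous $f$ and summable fourth cumulants. An isolated zero of $f$ forces the trispectrum to vanish whenever one argument is at that zero if and only if $1/f$ is not integrable near it. Under a $\log\log$ strengthening of summability, a zero of order $\alpha$ forces the diagonal value entering the variance to vanish if and only if $\alpha>1/2$. For rapidly decreasing fourth cumulants and suitable kernels and bandwidths, it follows that the Gaussian variance formula holds for all such series if and only if $\alpha\notin\{1/2,5/2,9/2,\dots\}$.

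*Key words and phrases.* Cumulant spectra, kernel smoothing, Kolmogorov's criterion, overdifferencing, sum rules.

## 1. INTRODUCTION

Fourth order cumulants have figured in the theory of spectral estimation since its early days, usually in a remainder term; cf. [2] [9]. To see where they enter, let $\{X_t,t\in\mathbb Z\}$ be a real, strictly stationary series with mean zero and spectral density $f$. For $\mathbf t=(t_1,\dots,t_k)$, put $c_k(\mathbf t)=\mathrm{cum}(X_{t_1},\dots,X_{t_k})$ and $D(\mathbf t)=\max t_i-\min t_i$. Sums $\sum_{\mathbf t}$ run over all $\mathbf t$ with $t_k=0$. We use two classes of series with a given $f$:

(A) $\mathcal P_k(f)$ consists of those with $E|X_0|^k<\infty$ and $\sum_{\mathbf t}|c_k(\mathbf t)|<\infty$.

(B) $\mathcal P_k^\infty(f)$ consists of those in $\mathcal P_k(f)$ with $\sum_{\mathbf t}D(\mathbf t)^r|c_k(\mathbf t)|<\infty$ for every $r>0$.

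The cumulant spectrum is
$$f_k(\lambda_1,\dots,\lambda_{k-1})=(2\pi)^{1-k}\sum_{\mathbf t}c_k(\mathbf t)e^{-i\sum_j\lambda_jt_j}.$$
It is symmetric in $\lambda_1,\dots,\lambda_k$, where $\lambda_k=-\lambda_1-\dots-\lambda_{k-1}$ and frequencies are taken modulo $2\pi$. Class (B) corresponds to $f_k\in C^\infty$. The function $f_4$ is the *trispectrum*.

Let $I_n(\lambda)=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{-it\lambda}|^2$ and $K_h(\cdot)=h^{-1}K(\cdot/h)$, where $\int K=1$. For $\lambda_0\in[0,\pi]$, define
$$\hat f_n(\lambda_0)=\int K_h(\lambda-\lambda_0)I_n(\lambda)\,d\lambda. \tag{1.1}$$
The classical expansion of its variance has the two terms
$$\frac{2\pi}{n}(1+\eta_{\lambda_0})\int K_h^2(\lambda-\lambda_0)f^2(\lambda)\,d\lambda
\qquad\text{and}\qquad \frac{2\pi}{n}f_4(\lambda_0,-\lambda_0,-\lambda_0), \tag{1.2}$$
where $\eta_{\lambda_0}$ is the indicator of $\lambda_0\in\{0,\pi\}$. If $f(\lambda_0)>0$, the first term dominates.

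Paparoditis and Politis [8] studied points of the set $N_f$ of isolated zeros of $f$. For a quadratic zero they state a dichotomy: the rate of convergence is $\sqrt n$ if $f_4(\lambda_0,-\lambda_0,-\lambda_0)\ne0$, and faster otherwise. They leave the handling of this switch for future work. Their dichotomy raises a prior question: *can the trispectrum be nonzero at a zero point of the spectral density?*

Under stronger assumptions than theirs, the answer is easily negative. If all cumulants up to order six are summable, then $(X_t,X_tX_{t+a}X_{t+b})$ has a continuous, nonnegative definite spectral matrix, whose off-diagonal entry vanishes with $f$. But the variance of (1.1) involves only four moments, and within $\mathcal P_4(f)$ this argument is unavailable. We show that the answer there depends on the depth of the zero. In particular, the first case of the dichotomy never occurs at a quadratic zero, whereas at a square-root zero both terms in (1.2) can contribute.

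The closest earlier result we know concerns point processes. Answering a question of Krishnapur and Yogeshwaran [7], Zhu and Guo [11, Theorem 1.3] derive $k$th order sum rules from the existence of cutoffs whose linear statistics have vanishing variance. Such cutoffs were used to prove rigidity by Ghosh and Peres [5], and they are tied to Kolmogorov's interpolation criterion [3] [6]. The proof in [11] uses the Cauchy–Schwarz inequality and $2k-2$ moments. Our Theorem 2.1 starts from cutoffs of the same kind, but needs only $k$ moments for even $k$. It also gives a converse and shows that evenness is essential. Theorem 2.2 reaches zeros at which Kolmogorov's criterion fails, by a different method.

Section 2 contains these two theorems. Section 3 gives their consequences for estimation, with an application. Section 4 contains the proofs.

## 2. CUMULANT SPECTRA AT A ZERO POINT

**2.1. One Frequency at the Zero Point.** We compare the local form of Kolmogorov's condition,
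$$\int_{|\lambda-\lambda_0|<\epsilon}\frac{d\lambda}{f(\lambda)}=\infty\quad\text{for every }\epsilon>0, \tag{2.1}$$
with the property
$$f_k(\lambda_0,\lambda_2,\dots,\lambda_{k-1})=0\quad\text{for all }\lambda_2,\dots,\lambda_{k-1}. \tag{2.2}$$

**Theorem 2.1.** *Let $f$ be a continuous spectral density and $\lambda_0\in N_f$.*

(i) *If $k\ge4$ is even and (2.1) holds, then every series in $\mathcal P_k(f)$ satisfies (2.2).*

(ii) *If $k\ge4$ is even and (2.1) fails, then (2.2) fails for some series in $\mathcal P_k^\infty(f)$ with moments of all orders.*

(iii) *If $k\ge3$ is odd and $\lambda_0=0$, then (2.2) fails for some series in $\mathcal P_k^\infty(f)$, whether or not (2.1) holds.*

Condition (2.1) holds whenever $f$ is Lipschitz at its zero. Hence the hypotheses of Theorem 3.1 of [8] already imply $f_4(\lambda_0,-\lambda_0,-\lambda_0)=0$. Part (iii) shows that this is not a formal identity, since its analogue for the bispectrum under three moments is false.

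**2.2. Several Frequencies at the Zero Point.** When (2.1) fails, the particular value in (1.2) may still be forced to vanish.

**Theorem 2.2.** *Let $f$ be a continuous spectral density and $\lambda_0\in N_f$.*

(i) *Suppose $f(\lambda)=O(|\lambda-\lambda_0|^\alpha)$ for some $\alpha>1/2$. If a series in $\mathcal P_4(f)$ satisfies*
$$\sum_{\mathbf t}\{\log\log(16+D(\mathbf t))\}^{1+\epsilon}|c_4(\mathbf t)|<\infty\quad\text{for some }\epsilon>0, \tag{2.3}$$
*then $f_4(\lambda_0,-\lambda_0,\mu)=0$ for every $\mu$.*

(ii) *Suppose $f(\lambda)\ge c|\lambda-\lambda_0|^{1/2}$ near $\lambda_0$ for some $c>0$. Then some series in $\mathcal P_4^\infty(f)$ with moments of all orders has $f_4(\lambda_0,-\lambda_0,-\lambda_0)>0$.*

For $f(\lambda)\sim c|\lambda-\lambda_0|^\alpha$ and series in $\mathcal P_4^\infty(f)$, there are thus three regimes.

| Order of the zero | Must $f_4(\lambda_0,\cdot,\cdot)$ vanish identically? | Must $f_4(\lambda_0,-\lambda_0,-\lambda_0)$ vanish? |
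|---|---|---|
| $0<\alpha\le1/2$ | no | no |
| $1/2<\alpha<1$ | no | yes |
| $\alpha\ge1$ | yes | yes |

We do not know whether plain summability can replace (2.3) when $1/2<\alpha<1$. Part (ii) rests on the following construction, which combines an antipersistent spectrum with the fourth cumulants of an i.i.d. sequence.

**Lemma 2.1.** *For some $A>0$ there is a strictly stationary, mean zero series with moments of all orders, spectral density $A|\lambda|^{1/2}$ on $[-\pi,\pi]$, and $c_4(\mathbf t)=\mathbf 1(t_1=t_2=t_3=t_4)$.*

The construction is hierarchical and is made stationary by a random shift. We make no claim about its ergodicity. For a hierarchical construction with prescribed low-order structure in another problem, see [1]. The scaling is reminiscent of the process in [4], whose quadratic variation is a Brownian motion.

## 3. SPECTRAL DENSITY ESTIMATION

**3.1. Asymptotic Results.** Let $K=\psi^2$, where $\psi$ is real, even, $C^\infty$ and compactly supported, and $\int K=1$.

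**Theorem 3.1.** *Let $f$ be continuous, with $f(\lambda)\sim c|\lambda-\lambda_0|^\alpha$ as $\lambda\to\lambda_0$, where $c,\alpha>0$. Let $h\sim Cn^{-\delta}$, where $C>0$ and $0<\delta<1/\max(1,2\alpha-1)$. Then every series in $\mathcal P_4^\infty(f)$ satisfies*
$$nh^{1-2\alpha}\,\mathrm{Var}\,\hat f_n(\lambda_0)\to2\pi(1+\eta_{\lambda_0})c^2\int|u|^{2\alpha}K^2(u)\,du+\rho \tag{3.1}$$
*for a finite constant $\rho$, which is zero for Gaussian series. Furthermore:*

(i) *If $\alpha\notin\{1/2,5/2,9/2,\dots\}$, then $\rho=0$ for every series in $\mathcal P_4^\infty(f)$.*

(ii) *If $\alpha\in\{1/2,5/2,9/2,\dots\}$, then $\rho>0$ for some series in $\mathcal P_4^\infty(f)$.*

(iii) *If $\alpha\ge1$, then $\mathrm{Var}\,\hat f_n(\lambda_0)=o(1/n)$ for every series in the larger class $\mathcal P_4(f)$.*

So in $\mathcal P_4^\infty(f)$ the trispectrum never changes the order of the variance. It can change the constant only along one arithmetic progression of orders $\alpha$. The restriction on $\delta$ makes the effects of the two ends of the sample negligible.

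**3.2. An Application.** The overdifferencing test proposed in [8] uses $\hat f_n(0)$ under the null hypothesis $f(0)=0$. It appeared to require deciding first whether $f_4(0,0,0)$ vanishes. For smooth $f$, Theorem 2.1 removes this step. If the differenced series lies in $\mathcal P_4^\infty(f)$, with $f\in C^2$ and $f''(0)>0$, then for the above kernels and $\delta<1/3$,
$$\mathrm{Var}\,\hat f_n(0)\sim\frac{\pi h^3}{n}\{f''(0)\}^2\int u^4K^2(u)\,du .$$
No fourth order assumption on the undifferenced series is needed.

The same reasoning applies to fractional overdifferencing, where $f(\lambda)\sim c|\lambda|^{-2d}$ with $-1\le d<0$. Under the conditions of Theorem 3.1, the asymptotic variance is determined by $f$ for every such $d$ except $d=-1/4$.

## 4. PROOFS

Below, $C$ denotes a constant that may change from line to line. For a real summable sequence $w$, put $\hat w(\lambda)=\sum_tw(t)e^{-it\lambda}$. Filtering by $w$ multiplies $f$ by $|\hat w|^2$ and $f_k$ by $\prod_{i=1}^k\hat w(\lambda_i)$. We call $w$ a *smooth filter* if $\hat w$ is even, nonnegative and $C^\infty$.

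Adding an independent Gaussian series does not change $c_k$ for $k\ge3$. In the constructions it therefore suffices to obtain a spectral density that is *at most* $f$.

The proof of Theorem 2.1 uses the following lemma.

**Lemma 4.1.** *Let $k\ge4$ be even, and let $U,W\in L^k$ be real with mean zero. Then*
$$EU^2W^{k-2}\le2|\mathrm{cum}(U,U,W,\dots,W)|+C\,EU^2,$$
*where the cumulant has order $k$ and $C$ depends only on $k$ and the law of $W$.*

**Proof of Lemma 4.1:** Put $A=EU^2W^{k-2}$ and $e=EU^2$, and let $L\ge1$. Expand the cumulant in moments. Apart from $A$, each nonzero term is a constant multiple of one of the following:

- $EU^2W^j$ with $j\le k-4$. Splitting according to whether $|W|\le L$ bounds it in modulus by $L^ke+L^{-2}A$.
- $EUW^j\cdot EUW^l$ with $l\le j$ and $j+l\le k-2$. Here $|EUW^l|\le Ce^{1/2}$, and $|EUW^j|\le E|U|+E|U|W^{k-2}\le e^{1/2}+CA^{1/2}$. So the product is at most $C(L^2e+L^{-2}A)$ in modulus.

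Hence $A\le|\mathrm{cum}|+C(L^ke+L^{-2}A)$, with $C$ independent of $L$. Choose $L$ with $CL^{-2}\le1/2$. $\square$

**Proof of Theorem 2.1:** (i) By (2.1), choose $\epsilon_N>0$ such that the integral of $(f+\epsilon_N)^{-1}$ over $|\lambda-\lambda_0|<1/N$ exceeds $N$. Let $p_N$ be the probability density on that interval proportional to $(f+\epsilon_N)^{-1}$. Then $\int p_N^2f\le1/N$. Put
$$\phi_N(t)=(1-|t|/M_N)_+\int e^{-it\lambda}p_N(\lambda)\,d\lambda,\qquad T_N=\sum_t\phi_N(t)X_t .$$
Fejér means converge in $L^2$ and $f$ is bounded. So for sufficiently large $M_N\ge N$,
$$|\phi_N(t)|\le1,\qquad\phi_N(t)\to e^{-it\lambda_0},\qquad E|T_N|^2\to0 .$$

Fix $s$. Apply Lemma 4.1 with $W=X_s$ and with $U$ the real or imaginary part of $T_N-T_{N'}$. The coefficients of $U$ are bounded and tend to zero pointwise as $N,N'\to\infty$. Since $c_k$ is summable, the cumulant in the lemma tends to zero. Therefore $T_N|X_s|^{k/2-1}$ is Cauchy in $L^2$. Its limit is zero, because $T_N\to0$ in probability. Consequently
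$$E|T_N||X_s|^{k-1}\le\big\|T_N|X_s|^{k/2-1}\big\|_2\,(EX_s^k)^{1/2}\to0 .$$

Any subproduct of $X_{t_2}\cdots X_{t_k}$ is bounded in modulus by $1+\sum_j|X_{t_j}|^{k-1}$. Thus every term in the moment expansion of $\mathrm{cum}(T_N,X_{t_2},\dots,X_{t_k})$ tends to zero. By dominated convergence this cumulant also tends to $\sum_te^{-it\lambda_0}c_k(t,t_2,\dots,t_k)$. That sum is therefore zero, which gives (2.2).

For (ii) and (iii), choose $\mu_2,\dots,\mu_k$ with sum $-\lambda_0$ and all $f(\mu_j)>0$. To do so, perturb $(-\lambda_0,\lambda_0,-\lambda_0,\dots)$ by small nonzero amounts with sum zero. Take a smooth filter $v$ with $\hat v$ compactly supported in $\{f>0\}$, $\hat v^2\le\pi f$, and all $\hat v(\mu_j)>0$. If $w$ is a smooth filter with $\hat w(\lambda_0)>0$, the smooth function
$$H=\sum_{i=1}^k\hat w(\lambda_i)\prod_{j\ne i}\hat v(\lambda_j) \tag{4.1}$$
is positive at $(\lambda_0,\mu_2,\dots,\mu_k)$. It suffices to realize a positive multiple of $H$ as $f_k$.

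(ii) Since (2.1) fails, we can choose $w$ with $\int\hat w^2/f<\infty$, where $0/0=0$. Let $G$ be Gaussian with spectral density $g=f-\hat v^2/(2\pi)\ge f/2$. Applying the transfer function $\hat w/(2\pi g)\in L^2(g)$ to $G$ gives a real Gaussian series $Z$ with $EG_sZ_t=w(s-t)$.

Let $\varphi$ be the standard normal density. Let $\chi$ be a small positive multiple of the Legendre polynomial of degree $k-1$ on $[-1,1]$, and zero elsewhere, so that $|\chi|\le\varphi$. By orthogonality and parity, $\int x^j\chi=0$ for $j\le k-2$ and for $j=k$, while $b=\int x^{k-1}\chi>0$. Given $G$, let the variables $\xi_t$ be independent with densities $\varphi+\chi\sin Z_t$.

Compare the moments of $(G,\xi)$ of order at most $k$ with those obtained when $\xi$ is standard Gaussian white noise independent of $G$. They can differ only for the monomials $\xi_t^{k-1}$, $\xi_t^{k-1}\xi_s$ with $s\ne t$, and $\xi_t^{k-1}G_s$. The first two have mean zero. Gaussian integration by parts gives
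$$E\xi_t^{k-1}G_s=b\,EG_s\sin Z_t=b\,e^{-EZ_0^2/2}\,w(s-t).$$
These are therefore the only nonzero joint cumulants of order $k$. The stationary series $G+v*\xi$ has all moments and spectral density $f$, and its $f_k$ is a positive multiple of $H$.

(iii) Take $\hat w=\omega$ on $[-\pi,\pi]$, where $\omega\ge0$ is even, smooth, equal to one near zero, and supported in a small interval containing no other zero of $f$. For $j\ge0$, put $\hat w_j(\lambda)=\omega(2^j\lambda)-\omega(2^{j+1}\lambda)$. By scaling, $\sum_t|w_j(t)|^k=O(2^{-j(k-1)})$.

Choose $a_0,\dots,a_k$ such that $\sum_la_lP(l)=P'(0)$ for all polynomials $P$ of degree at most $k$. Put
$$u_{jl}=s_jv+l\,s_j^{1-k}w_j,\qquad s_j=2^{-j/(2k)}.$$
Then $\sum_t|u_{jl}(t)|^k=O(2^{-j/2})$. Moreover, $\sum_la_l\prod_i\hat u_{jl}(\lambda_i)$ equals (4.1) with $w_j$ in place of $w$.

Let $\xi^{jl}$ be independent i.i.d. sequences with the law of $\mathrm{sgn}(a_l)A_j(\Pi-E\Pi)$, where $A_j\ge1$ and $\Pi$ is Poisson with mean $|a_l|A_j^{-k}$. Since $k$ is odd, this law has $k$th cumulant $a_l$. Its $k$th absolute moment is bounded uniformly in $A_j$, and its variance is $|a_l|A_j^{2-k}$. Each $\hat u_{jl}$ is compactly supported in $\{f>0\}$. So for large $A_j$, the series $\sum_lu_{jl}*\xi^{jl}$ has spectral density at most $2^{-j-1}f$.

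For independent centered variables, Rosenthal's inequality [10] states that
$$E\Big|\sum\zeta_i\Big|^k\le C\Big\{\sum E|\zeta_i|^k+\Big(\sum E\zeta_i^2\Big)^{k/2}\Big\}.$$
It shows that $\sum_j\sum_lu_{jl}*\xi^{jl}$ converges in $L^k$. The partial sums of $\sum_j\hat w_j$ converge boundedly and almost everywhere to $\hat w$. Hence the limit series has $f_k=(2\pi)^{1-k}H$, and its spectral density is at most $f$. $\square$

**Proof of Theorem 2.2(i):** We may assume $\alpha<1$. Put $S_n=\sum_{t=1}^nX_te^{-it\lambda_0}$. Then
$$V_n:=E|S_n|^2\le C\int_{-\pi}^{\pi}\min(n^2,u^{-2})|u|^\alpha du\le Cn^{1-\alpha}. \tag{4.2}$$
For centered complex variables $x,y$,
$$0\le E|x|^2|y|^2-\mathrm{cum}(x,\bar x,y,\bar y)\le3E|x|^2E|y|^2. \tag{4.3}$$
Since $V_n^2=o(n)$, it follows that
$$n^{-1}E|S_n|^4\to\kappa:=(2\pi)^3f_4(\lambda_0,-\lambda_0,-\lambda_0).$$
We prove $\kappa=0$ by comparing truncated fourth moments across scales.

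Fix $\theta\in(1,2\alpha)$ and put $n_j=2^{\lfloor\theta^j\rfloor}$, for $j$ so large that this sequence is strictly increasing. Write $n=n_j$, $N=n_{j+1}\le(2n)^\theta$ and $M=N/n$. Split $S_N=x_1+\dots+x_M$ into blocks of length $n$. Each $|x_b|$ has the law of $|S_n|$. Let
$$R=\sum_{b\ne b'}|x_b|^2|x_{b'}|^2+\sum_b|x_b|^2|S_N-x_b|^2 .$$

We bound $ER$ using (4.3). The products of variances contribute at most
$$C(M^2V_n^2+MV_nV_N)\le CN^2n^{-2\alpha}\le CNn^{\theta-2\alpha}.$$
The cumulants involve only quadruples in $[1,N]$ that do not lie in a single block, and each is counted at most twice. A quadruple of diameter $D<N$ has at most $\min(N,MD)$ such translates. Thus $ER\le CNe_j$, where
$$e_j=n_j^{\theta-2\alpha}+\sum_{\mathbf t}|c_4(\mathbf t)|\min\{1,D(\mathbf t)/n_j\}\,\mathbf 1(D(\mathbf t)<n_{j+1}).$$

For given $D$, the first $j$ with $D<n_{j+1}$ is $O(\log\log(16+D))$. Beyond that index, $D/n_j$ is less than one and decreases geometrically. Hence (2.3) gives $\sum_jj^{1+\epsilon}e_j<\infty$, and the Cauchy–Schwarz inequality gives
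$$\sum_j\sqrt{e_j}<\infty. \tag{4.4}$$

Let $F(x)=\min(|x|,L)^4$, and let $x_*$ be a block sum of largest modulus. Then
$$F(x_*)\le F(S_N)+4|x_*|^3|S_N-x_*|.$$
Every other block satisfies $F(x_b)\le|x_b|^2|x_*|^2$. Therefore
$$\sum_bF(x_b)\le F(S_N)+R+4\Big(\sum_b|x_b|^4\Big)^{1/2}R^{1/2}.$$
Take expectations and use $E|S_n|^4\le Cn$. With $C$ independent of $L$,
$$n_j^{-1}EF(S_{n_j})\le n_{j+1}^{-1}EF(S_{n_{j+1}})+C\sqrt{e_j}.$$
For fixed $L$, we have $n^{-1}EF(S_n)\le L^2V_n/n\to0$. Iterating the last display thus gives
$$n_j^{-1}EF(S_{n_j})\le C\sum_{i\ge j}\sqrt{e_i}.$$
Let $L\to\infty$ and then $j\to\infty$. By (4.4), $\kappa=0$.

Finally, fix $a$ and put $P_n=\sum_{t=1}^nX_{t+a}X_t$. Since $f\in L^2$ and $c_4$ is summable, $\mathrm{Var}\,P_n=O(n)$. As $E|S_n|^4=o(n)$, we get $\mathrm{Cov}(|S_n|^2,P_n)=o(n)$. This covariance differs from $\sum_{t=1}^n\mathrm{cum}(S_n,\bar S_n,X_{t+a},X_t)$ by at most
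$$2\sum_{t\in\mathbb Z}|ES_nX_t|^2\le4\pi(\sup f)V_n=o(n),$$
by Parseval's identity. Dividing by $n$ and passing to the limit gives
$$\sum_{s,u}c_4(s,u,a,0)e^{-i\lambda_0(s-u)}=0$$
for every $a$, which is the assertion. $\square$

**Proof of Lemma 2.1:** Let $N$ be a power of two. The letters $I,J,J',J''$ denote dyadic subintervals of $\Omega=\{1,\dots,N\}$ of length at least two. Let $e_I$ equal $1$ on the left half $I^+$, $-1$ on the right half $I^-$, and $0$ elsewhere. For $J\supsetneq I$, write $e_J(I)$ for the constant value of $e_J$ on $I$.

*Step 1: the recursion.* Order the intervals by decreasing length, breaking ties arbitrarily. Let $\varepsilon_0,\varepsilon_I,\varepsilon_I'$ be independent fair signs, and put $a_I=10|I|^{1/2}$. Starting from $W_\Omega=\varepsilon_0\sqrt N$, define
$$U_I=\varepsilon_I\sqrt{a_I+W_I},\qquad B_I=\frac{|I|}{U_I}\sum_{J\supsetneq I}\frac{e_J(I)}{U_J},$$
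$$\Delta_I=B_I+\varepsilon_I'\sqrt{|I|-B_I^2},\qquad W_{I^\pm}=\tfrac12(W_I\pm\Delta_I).$$
To see that this is well defined, suppose $|W_J|\le4|J|^{1/2}$ for all $J\supseteq I$. Then $U_J^2\ge6|J|^{1/2}$, so
$$|B_I|\le\tfrac16|I|^{1/2}\sum_{l\ge1}2^{-l/4}<|I|^{1/2}.$$
Hence $|\Delta_I|\le(2|I|)^{1/2}$ and $|W_{I^\pm}|\le(1+2\sqrt2)|I^\pm|^{1/2}<4|I^\pm|^{1/2}$. This completes the induction.

Let $E_I$ denote expectation given $\varepsilon_0$ and the signs of all intervals preceding $I$. Odd powers of $U_I$, positive or negative, have $E_I$-mean zero. Also
$$E_I\Delta_I=0,\qquad E_I\Delta_I^2=|I|,\qquad E_I\Delta_IU_I=|I|\sum_{J\supsetneq I}e_J(I)/U_J. \tag{4.5}$$
The recursion ends with values $W_t$ on singletons, which satisfy
$$W_I=\sum_{t\in I}W_t,\qquad W_t=\frac{W_\Omega}N+\sum_I\frac{e_I(t)\Delta_I}{|I|}. \tag{4.6}$$
By (4.5) and completeness of the Haar basis, the $W_t$ are centered and orthonormal. The $U_I$ are centered and uncorrelated, with variances $a_I$.

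*Step 2: a moment identity.* We claim that
$$EW_tU_JU_{J'}=e_J(t)e_{J'}(t). \tag{4.7}$$
For $J=J'$ the left side is $EW_tW_J=\mathbf 1(t\in J)$, as required.

Otherwise, let $J'$ precede $J$, and substitute (4.6). Conditioning at the later of $I$ and $J$ removes every term with $I\ne J$, and conditioning at $J$ removes the term $W_\Omega$. For $I=J$, use (4.5) and $E(U_{J'}/U_{J''})=\mathbf 1(J'=J'')$. The result is $e_J(t)e_{J'}(J)$ if $J'\supset J$, and zero if the two intervals are disjoint. This proves (4.7).

*Step 3: fourth cumulants.* Consider $\mathrm{cum}(U_I,U_J,U_{J'},U_{J''})$, where $I$ is the latest of the four intervals. Compare it with $\sum_t(e_Ie_Je_{J'}e_{J''})(t)$.

- If $I$ occurs once or three times, both quantities vanish.
- If $I$ occurs twice, they agree by $U_I^2=a_I+W_I$ and (4.7).
- If $I$ occurs four times, the sum is $|I|$ and the cumulant is $(a_I^2+|I|)-3a_I^2$.

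To correct the last case, put $\tilde U_I=U_I+a_I^{1/2}\zeta_I$. Here the $\zeta_I$ are independent of each other and of everything else, and equal $\pm\sqrt5$ with probability $1/10$ each and $0$ otherwise. They have variance $1$ and fourth cumulant $2$, so for the $\tilde U_I$ the two quantities always agree.

Set $Y_t=\sum_Ie_I(t)\tilde U_I/|I|$. Since $|\tilde U_I|\le C|I|^{1/4}$, these variables are bounded uniformly in $t$ and $N$. Completeness of the Haar basis gives
$$\mathrm{cum}(Y_{t_1},\dots,Y_{t_4})=\sum_{s=1}^N\prod_{i=1}^4\Big\{\mathbf 1(s=t_i)-\frac1N\Big\}=\mathbf 1(t_1=\dots=t_4)+O(1/N).$$

*Step 4: the covariance.* Let $\phi$ be real and supported in $\Omega$. For dyadic $l$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_{|I|=l}\langle\phi,e_I\rangle^2\le\frac l2\sum_{t\in\mathbb Z}\{\phi(t)-\phi(t+l/2)\}^2\le Cl\int_{-\pi}^\pi|\hat\phi|^2\min(1,l^2\lambda^2)\,d\lambda.$$
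Summing over dyadic $l$, we have $\sum_ll^{-1/2}\min(1,l^2\lambda^2)\le C|\lambda|^{1/2}$. So for an absolute constant $A$,
$$\mathrm{Var}\sum_t\phi(t)Y_t=20\sum_I|I|^{-3/2}\langle\phi,e_I\rangle^2\le A\int_{-\pi}^\pi|\hat\phi|^2|\lambda|^{1/2}d\lambda.$$
We may therefore add an independent Gaussian vector so that the covariance matrix becomes exactly the Toeplitz matrix of $A|\lambda|^{1/2}$.

*Step 5: stationarity.* Extend the resulting vector by zero to $\mathbb Z$, and move the origin to an independent uniform point of $\Omega$. Moments of each order are bounded uniformly in $N$. Hence a subsequence converges in law on $\mathbb R^{\mathbb Z}$, together with all moments. A unit shift changes the law by $O(1/N)$ in total variation, so the limit is strictly stationary. Any fixed set of indices falls inside $\Omega$ with probability tending to one. The limit therefore has the required second and fourth moments. $\square$

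**Proof of Theorem 2.2(ii):** Let $Y,Y'$ be independent copies of the series in Lemma 2.1, and let $\Phi$ be independent of them and uniform on $[0,2\pi]$. For a smooth filter $w$ with $\hat w(0)>0$, define the stationary series
$$X_t=(w*Y)_t\cos(\lambda_0t+\Phi)+(w*Y')_t\sin(\lambda_0t+\Phi).$$
Its spectral density is $\frac A2\sum_\pm\hat w^2(\lambda\pm\lambda_0)|\lambda\pm\lambda_0|^{1/2}$. This is at most $f$ if $\hat w$ is small and supported near zero.

The conditional mean and covariance given $\Phi$ do not depend on $\Phi$. So the fourth cumulants are the averages of the conditional ones, and
$$f_4(\lambda_1,\lambda_2,\lambda_3)=\frac1{8(2\pi)^3}\sum_\sigma\prod_{i=1}^4\hat w(\lambda_i-\sigma_i\lambda_0),$$
where $\sigma$ ranges over the elements of $\{\pm1\}^4$ with sum zero. This function is smooth and is positive at $(\lambda_0,-\lambda_0,-\lambda_0)$. $\square$

For Theorem 3.1 we need to undo a differencing at frequency $\lambda_0$. Put
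$$\Theta_r(\lambda)=\begin{cases}1-re^{i(\lambda_0-\lambda)},&\lambda_0\in\{0,\pi\},\\(1-re^{i(\lambda_0-\lambda)})(1-re^{-i(\lambda_0+\lambda)}),&\text{otherwise},\end{cases}$$
and $\Theta=\Theta_1$. These are transfer functions of real filters.

**Lemma 4.2.** *Let $f$ be continuous, with $\lambda_0\in N_f$ and $f(\lambda)=O(|\lambda-\lambda_0|^\alpha)$ for some $\alpha>1$. If $X\in\mathcal P_4^\infty(f)$, then some series in $\mathcal P_4^\infty(f/|\Theta|^2)$ has trispectrum $g=f_4/\prod_{i=1}^4\Theta(\lambda_i)$.*

**Proof of Lemma 4.2:** By Theorem 2.1(i), symmetry and conjugation, $f_4$ vanishes on each plane $\lambda_i=\pm\lambda_0$. The zeros of $\Theta$ are simple, so $f_4/\Theta(\lambda_1)$ is smooth. By continuity it still vanishes on the remaining planes. Repeating the argument shows that $g$ is smooth.

For $r<1$, let $Y^r$ be $X$ filtered by $1/\Theta_r$. Since $|\Theta/\Theta_r|\le4$, the functions $H_{rr'}=\Theta/\Theta_r-\Theta/\Theta_{r'}$ tend to zero boundedly and almost everywhere as $r,r'\to1$. The variance and fourth cumulant of $Y_0^r-Y_0^{r'}$ are
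$$\int|H_{rr'}|^2\frac f{|\Theta|^2}\qquad\text{and}\qquad\int g\prod_{i=1}^4H_{rr'}(\lambda_i).$$
Both tend to zero, because $f/|\Theta|^2$ and $g$ are integrable. Thus $Y^r_t$ converges in $L^4$, and the limit series has the stated spectra. $\square$

**Proof of Theorem 3.1:** Write
$$Q_n=2\pi n\hat f_n(\lambda_0)=\sum_{s,t=1}^na(s-t)X_sX_t,\qquad a(r)=\int K_h(\lambda-\lambda_0)\cos(r\lambda)\,d\lambda .$$
Then $\mathrm{Var}\,Q_n=G_n+C_n$, where $G_n$ is the variance for the Gaussian series with spectral density $f$, and
$$C_n=\sum_{\mathbf t}(n-D(\mathbf t))_+\,a(t_1-t_2)\,a(t_3)\,c_4(\mathbf t). \tag{4.8}$$
The condition on $\delta$ gives $nh\to\infty$ and $nh^{2\alpha-1}\to\infty$.

*The Gaussian term.* Take $X$ Gaussian. Let $b$ be the complex filter with transfer function $(2\pi/h)^{1/2}\psi((\lambda-\lambda_0)/h)$. Then $b(t)=h^{1/2}e^{it\lambda_0}\Psi(ht)$ for a real Schwartz function $\Psi$. Put $Z=b*X$ and $Z'=b*(X\mathbf 1_{[1,n]})$. By Parseval's identity, $Q_n=\sum_{t\in\mathbb Z}|Z_t'|^2$.

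Let $V=\max_{l\le\lceil1/h\rceil}E|S_l|^2$. By the first inequality in (4.2), $V$ is $O(h^{\alpha-1})$, $O(\log(1/h))$ or $O(1)$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. In each case $V^2=o(nh^{2\alpha-1})$.

Up to sign, $R_t=Z_t'-Z_t\mathbf 1_{[1,n]}(t)$ is a sum of $b(t-s)X_s$ over at most two intervals. On these intervals $|t-s|\ge d_t:=\min(|t-1|,|t-n|)$. Split them into blocks of length $\lceil1/h\rceil$, the last possibly shorter, and sum by parts in each block. This gives
$$\|R_t\|_2\le C(hV)^{1/2}(1+hd_t)^{-2},$$
and in the same way $\|Z_t\|_2\le C(hV)^{1/2}$. By Gaussianity, the same bounds hold in $L^4$. Hence
$$\Big\|Q_n-\sum_{t=1}^n|Z_t|^2\Big\|_2\le\sum_{t\in\mathbb Z}\|R_t\|_4(2\|Z_t\|_4+\|R_t\|_4)\le CV. \tag{4.9}$$

Put $q(\lambda)=K_h(\lambda-\lambda_0)f(\lambda)$, so that $EZ_s\bar Z_0=2\pi\int e^{is\lambda}q(\lambda)\,d\lambda$. If $\eta_{\lambda_0}=1$, then $Z$ is real. Otherwise $EZ_sZ_0=0$ for small $h$. With $F_n$ the Fejér kernel of unit mass,
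$$\mathrm{Var}\sum_{t=1}^n|Z_t|^2=(1+\eta_{\lambda_0})(2\pi)^3n\iint q(\lambda)q(\mu)F_n(\lambda-\mu)\,d\lambda\,d\mu .$$
Now $h^{1-\alpha}q(\lambda_0+hu)\to c|u|^\alpha K(u)$ uniformly. Since $nh\to\infty$, $F_n$ remains an approximate identity after this rescaling. Together with (4.9), this yields
$$G_n\sim(1+\eta_{\lambda_0})(2\pi)^3c^2\,nh^{2\alpha-1}\int|u|^{2\alpha}K^2(u)\,du. \tag{4.10}$$

*The cumulant term.* We have $|a|\le1$ and $a(r)\to\cos(r\lambda_0)$. For any series in $\mathcal P_4(f)$, dominated convergence in (4.8) therefore gives $C_n/n\to(2\pi)^3f_4(\lambda_0,-\lambda_0,-\lambda_0)$. Assertion (iii) follows from Theorem 2.1(i) and (4.10).

For a series in $\mathcal P_4^\infty(f)$, (4.8) gives $C_n=(2\pi)^3nJ_h+O(1)$, where
$$J_h=\iint K(u)K(v)f_4(\lambda_0+hu,-\lambda_0-hu,-\lambda_0-hv)\,du\,dv.$$
So (3.1) holds with $\rho=\lim2\pi h^{1-2\alpha}J_h$, provided that this limit exists.

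Write $\alpha=2m+\beta$, with an integer $m\ge0$ and $-1<\beta\le1$. We may apply Lemma 4.2 $m$ times, since the order of the zero exceeds one before each application. This produces a series in $\mathcal P_4^\infty(f/|\Theta|^{2m})$ whose trispectrum $g$ satisfies
$$f_4(\lambda,-\lambda,-\mu)=|\Theta(\lambda)\Theta(\mu)|^{2m}g(\lambda,-\lambda,-\mu).$$
By Taylor's formula and the evenness of $K$,
$$J_h=h^{4m}\Big\{|\Theta'(\lambda_0)|^{4m}\Big(\int u^{2m}K(u)\,du\Big)^2g(\lambda_0,-\lambda_0,-\lambda_0)+O(h^2)\Big\}.$$
Thus $h^{1-2\alpha}J_h$ is $h^{1-2\beta}$ times the expression in braces. There are three cases.

- If $\beta<1/2$, it tends to zero.
- If $1/2<\beta\le1$, Theorem 2.2(i) gives $g(\lambda_0,-\lambda_0,-\lambda_0)=0$. It is then $O(h^{3-2\beta})$, which tends to zero.
- If $\beta=1/2$, it tends to a positive multiple of $g(\lambda_0,-\lambda_0,-\lambda_0)$.

This proves (3.1) and (i). For (ii), apply Theorem 2.2(ii) to $f/|\Theta|^{2m}$, and filter the resulting series by $\Theta^m$. $\square$
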